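# NONPARAMETRIC REGRESSION ALONG SEVERAL SPACE-FILLING SCANS AND THE SMOOTHNESS LOST IN SUPERPOSITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A regression function of $d$ variables with Hölder smoothness $s>1$ is estimated, under a uniform random design, by projection onto sums of $m$ univariate step functions. Each summand uses its own data-independent scan of the cube. We prove that, for fixed $m$, no choice of scans gives a worst-case MISE of smaller order than $n^{-2s_m/(2s_m+d)}$, where $s_m=s\big(1-(1-1/s)^m\big)$. For $s\le2$ this order is attained by discontinuous scans which permute binary digits. For every $s>1$, the number of scans that this estimator needs for Stone's rate is of exact order $\log\log n$. We also prove that, for $d\ge2$ and $s>1$, no finite family of fixed measurable inner functions represents all $s$-smooth functions as sums of superpositions with outer smoothness $s/d$. The loss of smoothness is bounded above and below by decreasing exponentials in the number of terms.

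*Mathematics Subject Classification:* 62G08, 41A25, 26B40.
*Keywords:* nonparametric regression, space-filling curves, regressogram, Kolmogorov superpositions.

## 1. Introduction and problem statement

Let an unknown function $f\colon I_d=[0,1)^d\to\mathbb R$ be observed through

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,2,\dots,n. \tag{1}$$

The points $x_i$ are independent and uniformly distributed. The errors are independent of them, centred and uncorrelated, with common variance $0<\sigma^2<\infty$.

For $s>0$ put $r=\lceil s\rceil-1$. The Hölder space $H^s$ consists of functions whose derivatives up to order $r$ are bounded, those of order $r$ being Lipschitz with exponent $s-r$. Its unit ball is $\mathcal F_s$. The optimal order of the mean integrated square error (MISE) on $\mathcal F_s$ is Stone's rate $n^{-2s/(2s+d)}$ [14].

Rafajłowicz and Skubalska-Rafajłowicz [12] reached this rate for $s\le1$ with a univariate estimator. They wrote $f=g\circ\Psi$, where $\Psi$ is a quasi-inverse of a space-filling curve, and observed that $g$ has smoothness $s/d$. Dimension is thus exchanged for smoothness without loss. We ask what remains of this exchange for $s>1$, when several curves of arbitrary shape may be used together.

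By a *scan* we mean any measurable map $\Psi\colon I_d\to[0,1)$. Given scans $\Psi_1,\dots,\Psi_m$ and integers $N_1,\dots,N_m\ge1$, put

$$V=\Big\{\sum_{q=1}^m g_q\circ\Psi_q:\ g_q\text{ is constant on each of }N_q\text{ equal subintervals of }[0,1)\Big\}. \tag{2}$$

Let $e_1,\dots,e_D$ be an orthonormal basis of $V\subset L^2(I_d)$. We study the estimator

$$\hat f_n(x)=\sum_{k=1}^{D}\hat b_k\,e_k(x),\qquad \hat b_k=\frac1n\sum_{i=1}^n y_i\,e_k(x_i). \tag{3}$$

It is a sum of $m$ regressograms, one along each scan. The space $V$ may depend on $n$ and $s$, but not on $f$ or on the data. The answer to our question is expressed by the number

$$s_m\stackrel{\rm def}{=}s\,(1-\theta^m),\qquad \theta\stackrel{\rm def}{=}1-1/s. \tag{4}$$

**Remark 1.** We have $s_1=1$, so one scan cannot exploit any smoothness beyond the Lipschitz condition. A second scan can locate $x$ inside a cell of the first and add a linear correction. To know the slope, however, it must spend part of its resolution on the coarse position of $x$. Formula (4) says that each additional scan recovers at best the fraction $1/s$ of the smoothness still missing.

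Section 2 gives the lower bound for all $s>1$ and the matching upper bound for $s\le2$. Section 3 illustrates the exponents. Section 4 treats higher smoothness, scans independent of $n$, and exact superpositions. The longer proofs are in the appendices.

The main conclusions are the following.

1) For $1<s\le2$ and every $m$, the best rate of (3) over all scans is determined exactly.
2) For every $s>1$, Stone's rate requires of order $\log\log n$ scans in (3). That many scans from one fixed sequence suffice.
3) For $d\ge2$ and $s>1$, the outer smoothness $s/d$ is never attained with finitely many fixed inner functions, even discontinuous ones.

Representations $f=\sum_q g_q\circ\Psi_q$ with fixed $\Psi_q$ go back to Kolmogorov [6]. The counting arguments of Vitushkin [15] and of Kolmogorov and Tikhomirov [7] show that the outer smoothness cannot exceed $s/d$, but they do not detect the number of terms. Schmidt-Hieber [13] transferred smoothness $s\le1$ to the outer function by a digit map and noted that his representation stops there. Lai and Shen [8] studied the functions whose outer function is Lipschitz. We know of no earlier result excluding $s/d$ for arbitrary inner functions.

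It is known that several partitions can do better than one. See [3] for overlaid convex partitions and [10] for Mondrian forests with polynomially many trees. Our construction for $s\le2$ is the multipartite table method of computer arithmetic [2], [11], [4], with optimized block lengths. The main contribution is the lower bound over all partitions. Its proof combines, across several scales, the random sampling of memory cells used in [5], [9] and the passage to a spread subfamily used in [1].

## 2. Regression estimation by sums of regressograms

Below, $\mu$ is the Lebesgue measure and $\operatorname{dist}$ refers to $L^2(I_d)$. Unless stated otherwise, positive constants $c,C$ depend only on $s,d,\sigma$. In particular, they do not depend on $m$.

Fix functions $\psi_1,\dots,\psi_d\in C^\infty(\mathbb R^d)$, supported in $(-1/2,3/2)^d$, such that $\psi_p$ equals the $p$th coordinate on $[0,1]^d$. Let $\rho=2^{-j}$, $j\ge0$, and divide $I_d$ into the cubes $Q=\rho(z+I_d)$, $z\in\mathbb Z^d$. A *type* is a pair consisting of a coordinate $p$ and a residue class of $z$ modulo $2$. There are $T=d\,2^d$ types. A *test function of scale $\rho$* is

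$$F(x)=\sum_Q \zeta_Q\,\psi_p(x/\rho-z),\qquad \zeta_Q=\pm1, \tag{5}$$

where the sum runs over one residue class. The summands have disjoint supports, and derivatives of $F$ of order $k$ are $O(\rho^{-k})$. Hence $\|\rho^sF\|_{H^s}\le C$.

All our lower bounds follow from one inequality, which is proved in Appendix B.

**Lemma 1.** (Basic inequality). *Let $s>1$. Take $m$ measurable partitions of $I_d$, each with at most $N$ cells, and let $V$ be the span of the indicators of all the cells. For every $\rho=2^{-j}$, $j\ge0$, let $W_\rho\subset L^2(I_d)$ be a subspace of dimension at most $\rho^{-d}/(16Tm)$. Then*

$$\sup_{\rho}\ \max_{F}\ \operatorname{dist}\big(\rho^sF,\ V+W_\rho\big)\ \ge\ c\,m^{-a}N^{-s_m/d},\qquad a=\frac12+\frac{3s}{d}, \tag{6}$$

*where $F$ runs over the test functions of scale $\rho$.*

The spaces $W_\rho$ are needed only in Section 4.

**Lemma 2.** (Variance). *For $f\in\mathcal F_s$ and $D=\dim V$,*

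$$\frac{\sigma^2D}{n}\le E\|\hat f_n-f\|^2-\operatorname{dist}^2(f,V)\le\frac{(\sigma^2+1)D}{n}. \tag{7}$$

P r o o f. We have $E\hat b_k=\langle f,e_k\rangle$, so the middle expression equals $\sum_k\operatorname{var}(\hat b_k)$. The summands of $\hat b_k$ are uncorrelated, and $n\operatorname{var}(\hat b_k)=\sigma^2+\operatorname{var}\big(f(x_1)e_k(x_1)\big)$. The last variance is at most $1$. □

The upper bounds use the following scans. Write $x=\sum_{k\ge1}2^{-k}\xi_k$ with digits $\xi_k\in\{0,1\}^d$, no coordinate ending in an infinite string of ones. Let $x^{[k]}$ be this sum truncated after $k$ terms. Let $[\xi]\in\{0,\dots,2^d-1\}$ be the integer with binary representation $\xi$. For a permutation $\pi$ of the positive integers, define the *digit scan*

$$\Psi_\pi(x)=\sum_{k\ge1}[\xi_{\pi(k)}]\,2^{-dk}. \tag{8}$$

It preserves measure and is one-to-one. Unlike the maps in [12], it does not invert a continuous curve. Every function of the first $L$ digits that it reads, $\xi_{\pi(1)},\dots,\xi_{\pi(L)}$, equals $g\circ\Psi_\pi$ for a step function $g$ with $2^{dL}$ equal steps. The identity permutation gives the *natural scan*.

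Put

$$\mathcal E_{m,N}=\inf_V\ \sup_{f\in\mathcal F_s}\operatorname{dist}(f,V),$$

where $V$ runs over all spaces (2) with $m$ scans and $\dim V\le N$.

**THEOREM 1.** *Let $d,m,N\ge1$.*

1) *For every $s>1$ we have $\mathcal E_{m,N}\ge c\,m^{-a}N^{-s_m/d}$.*
2) *For $1<s\le2$ we have $\mathcal E_{m,N}\le C\,N^{-s_m/d}$. This bound is attained, even in the uniform norm, by digit scans depending on $s,m,N$.*

P r o o f. Each scan induces a partition of $I_d$ with at most $\dim V$ cells of positive measure. Part 1 therefore follows from (6) with $W_\rho=\{0\}$.

For Part 2, let $J$ be the largest integer with $2^{dJ+1}\le N$. We may assume $J\ge4$. We may also assume $m\le J/4$. Indeed, $\theta\le1/2$, so $m'=\lfloor J/4\rfloor$ already satisfies $Js_{m'}\ge Js-C$, and the remaining scans can be given one cell each.

For $q=1,\dots,m-1$ define

$$\lambda_q=\lceil J\theta^{m-q}\rceil+2q\le J,\qquad k_0=J,\qquad k_q=k_{q-1}+\lambda_q-q,$$

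and put

$$v(x)=f\big(x^{[J]}\big)+\sum_{q=1}^{m-1}\nabla f\big(x^{[J-\lambda_q]}\big)\cdot\big(x^{[k_q]}-x^{[k_{q-1}]}\big). \tag{9}$$

The first term depends on $J$ digits. The $q$th term of the sum depends on $(J-\lambda_q)+(\lambda_q-q)=J-q$ digits. For each term choose a digit scan which reads its digits first. Then $v$ lies in a space (2), independent of $f$, of dimension at most $\sum_{q\ge0}2^{d(J-q)}\le N$.

Taylor's formula at $x^{[J]}$ and the Hölder continuity of $\nabla f$ give

$$|f-v|\le C\Big(2^{-Js}+2^{-k_{m-1}}+\sum_{q=1}^{m-1}2^{-(s-1)(J-\lambda_q)-k_{q-1}}\Big). \tag{10}$$

Since $\sum_{l=1}^{q-1}\theta^{m-l}=(s-1)\theta^{m-q}-s\theta^m$, we have for $1\le q\le m$

$$k_{q-1}\ge J\big(1+(s-1)\theta^{m-q}-s\theta^m\big)+q(q-1)/2 .$$

For $q=m$ this gives $k_{m-1}\ge Js_m$. For $q<m$ it gives

$$(s-1)(J-\lambda_q)+k_{q-1}\ge Js_m+q(q-1)/2-2q-1 .$$

Thus (10) is at most $C2^{-Js_m}\le CN^{-s_m/d}$. □

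Let $\mathcal R_{n,m}$ be the infimum of $\sup_{f\in\mathcal F_s}E\|\hat f_n-f\|^2$ over all spaces (2) with $m$ scans.

**COROLLARY 1.** *Let $s>1$.*

1) *We have*

$$c\,m^{-2a}\,n^{-\frac{2s_m}{2s_m+d}}\ \le\ \mathcal R_{n,m}\ \le\ C\,n^{-\frac{2s_m}{2s_m+d}}, \tag{11}$$

*where the right inequality is asserted for $s\le2$.*

2) *If $\mathcal R_{n,m(n)}=O\big(n^{-2s/(2s+d)}\big)$, then*

$$m(n)\ge(1-o(1))\,\frac{\log\log n}{\log\big(s/(s-1)\big)} . \tag{12}$$

*For $s\le2$, the choice $m(n)=\big\lceil\log\log n/\log\big(s/(s-1)\big)\big\rceil$ is sufficient.*

P r o o f. Put $N=\lceil n^{d/(2s_m+d)}\rceil$. If $\dim V\le N$, the left inequality in (11) follows from Theorem 1. Otherwise it follows from (7). The right inequality follows from Theorem 1 and (7) with this $N$.

The difference between $2s/(2s+d)$ and $2s_m/(2s_m+d)$ lies between $c\theta^m$ and $C\theta^m$. Stone's rate therefore forces $\exp(c\,\theta^m\log n)\le Cm^{2a}$, which implies (12). For $s\le2$ it is attained as soon as $\theta^m\log n\le1$. □

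## 3. Numerical illustration

For $s=d=2$, formula (11) gives the following exponents.

| $m$ | 1 | 2 | 3 | 4 | limit |
|---|---|---|---|---|---|
| $s_m$ | $1$ | $3/2$ | $7/4$ | $15/8$ | $2$ |
| MISE exponent | $1/2$ | $3/5$ | $7/11$ | $15/23$ | $2/3$ |

**Remark 2.** Theorem 1 is also informative for $d=1$. Suppose that every $f\in\mathcal F_2$ is to be evaluated to accuracy $2^{-k}$ by adding one entry from each of $m$ tables, with addressing rules independent of $f$. For fixed $m$, the least possible total number of entries is of exact order $2^{k/(2-2^{1-m})}$. In particular, the exponent $2k/3$ of the bipartite method [2], [11] cannot be improved on this class by any such addressing rule.

## 4. Extension to higher smoothness and to exact superpositions

The scans used in (9) change with $N$. We now show that one sequence of scans serves all $N$, and that the restriction $s\le2$ can be removed. The loss of smoothness remains exponentially small in $m$.

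**THEOREM 2.** *Let $d\ge1$ and $s>1$. There are digit scans $\Psi_1,\Psi_2,\dots$, depending only on $s$ and $d$, and numbers $0<\eta_m\le Ce^{-cm}$ with the following property. For all $m,N\ge1$, some space (2) built on $\Psi_1,\dots,\Psi_m$ has dimension at most $N$ and approximates every $f\in\mathcal F_s$ uniformly within*

$$C\,N^{-s/(d(1+\eta_m))}. \tag{13}$$

P r o o f. We use **DS 1** and **DS 2** from Appendix A. List the natural scan first, followed by the families $\mathcal S_1,\mathcal S_2,\dots$. The first $m$ scans include $\mathcal S_1,\dots,\mathcal S_I$, where $I=\lfloor(m-1)/m_0\rfloor$. Put $\eta_m=C_12^{-I}$.

Keep the terms of $f$ of order at most $J$. By **DS 1**, the error is at most $C2^{-Js}$. By **DS 2**, the terms kept lie in a space (2) of dimension at most

$$2^{d((1+\eta_m)J+C_1)}+m_0\sum_{i\ge1:\ 2^i\le2SJ}2^{dJ(1-2^{-i})}\le C\,2^{d(1+\eta_m)J}.$$

Take the largest $J\ge0$ for which the right side is at most $N$. If there is none, then $N$ is bounded and the constant functions suffice. □

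**COROLLARY 2.** *For every $s>1$, estimator (3) attains Stone's rate on $\mathcal F_s$ using the first $O(\log\log n)$ scans of this sequence. No choice of $o(\log\log n)$ scans achieves this.*

P r o o f. Choose $m=O(\log\log n)$ with $\eta_m\le1/\log n$, and take $N=\lceil n^{d/(2s+d)}\rceil$. Then apply (13) and (7). The second statement follows from (12). □

We return to the reduction of [12], now with arbitrary smooth univariate functions in place of step functions. Call $\beta>0$ *admissible for $m$ terms* if there are scans $\Psi_1,\dots,\Psi_m$ such that every $f\in H^s(I_d)$ satisfies, almost everywhere,

$$f=\sum_{q=1}^m g_q\circ\Psi_q\qquad\text{for some } g_1,\dots,g_m\in H^\beta[0,1]. \tag{14}$$

Let $\beta_m$ be the supremum of the admissible exponents. For $s\le1$, the exponent $s/d$ is admissible for one term [12].

**THEOREM 3.** *Let $d\ge2$, $s>1$ and $t=\min(s,d)$. For every $m\ge1$,*

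$$\frac td\Big(1-\frac1t\Big)^m\ \le\ \frac sd-\beta_m\ \le\ Ce^{-cm}. \tag{15}$$

*In particular, $s/d$ is not admissible for any finite number of terms.*

P r o o f. *Left inequality.* Let $\beta$ be admissible. In this part, constants may depend on $m$, $\beta$ and the scans.

Consider the set of $f\in H^s$ having a representation (14) with all $\|g_q\|_{H^\beta}\le k$. It is convex and symmetric, and it is closed by the Arzelà–Ascoli theorem. By Baire's theorem, one of these sets contains a ball about zero. Hence the functions $\rho^sF$ have representations with $\|g_q\|_{H^\beta}\le C$, uniformly in $\rho$ and $F$. Let $V$ be the space (2) with all $N_q=N$.

Suppose first that $\beta\le1$. Replacing each $g_q$ by a step function gives $\operatorname{dist}(\rho^sF,V)\le CN^{-\beta}$. Letting $N\to\infty$ in (6), we get $\beta\le s_m/d$. Therefore

$$s-d\beta\ge s(1-1/s)^m\ge t(1-1/t)^m .$$

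Now let $\beta>1$. Then $1$ is also admissible, so $s>d$ and $t=d$. Smaller exponents remain admissible, so it suffices to prove the inequality when $1<\beta\le s/d$. Put

$$u=s-d(\beta-1)\ge d .$$

Let $M=\lfloor c_0\rho^{-d}\rfloor$, with $c_0$ small. If $M\ge1$, let $W_\rho$ consist of the sums $\sum_qP_q\circ\Psi_q$, where each $P_q$ is continuous and is a polynomial of degree less than $\lceil\beta\rceil$ on each of $M$ equal intervals. If $M=0$, put $W_\rho=\{0\}$. For small $c_0$, the dimension condition of Lemma 1 holds.

For $M\ge1$, approximate $g_q'$ by its Taylor polynomial on each interval and integrate. This gives $P_q$ such that $g_q-P_q$ has Lipschitz constant at most $CM^{1-\beta}\le C\rho^{d(\beta-1)}$. For $M=0$ the last bound holds with $P_q=0$, because $\rho$ is then bounded below. Replacing $g_q-P_q$ by a step function, we obtain

$$\operatorname{dist}(\rho^sF,\ V+W_\rho)\le C\rho^{d(\beta-1)}/N,\qquad\text{that is,}\qquad \operatorname{dist}(\rho^uF,\ V+W_\rho)\le C/N .$$

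Apply Lemma 1 with $u$ in place of $s$ and let $N\to\infty$. We get $u\big(1-(1-1/u)^m\big)\ge d$. Consequently,

$$s-d\beta=u-d\ge u(1-1/u)^m\ge d(1-1/d)^m .$$

*Right inequality.* Take the first $m$ permutations from Theorem 2 and a real number $\Lambda>2^d$. Replace $2^{-dk}$ in (8) by $\Lambda^{-k}$, and call the resulting scans $\tilde\Psi_q$. Constants may now depend on $\Lambda$ and $\beta$.

Points sharing the first $L$ digits read by $\tilde\Psi_q$ are mapped into an interval of length at most $\Lambda^{-L}$. Different such intervals are at least $c\Lambda^{-L}$ apart. Using disjoint smooth bumps, we can write any function of these digits bounded by $A$ as $g\circ\tilde\Psi_q$ with $\|g\|_{H^\beta}\le CA\Lambda^{\beta L}$.

By **DS 1** and **DS 2**, the terms of order $J$ contribute at most $C2^{-Js}\Lambda^{\beta(1+\eta_m)J}$ to the norms of the outer functions. The sum over $J$ converges if $\beta(1+\eta_m)\log_2\Lambda<s$. Letting $\Lambda\downarrow2^d$ gives $\beta_m\ge s/\big(d(1+\eta_m)\big)$. □

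The inner functions in the last construction are sums of univariate functions of the coordinates, as in [6], but they are discontinuous, as in [13]. The left inequality in (15) covers continuous and discontinuous inner functions alike.

Our lower bounds concern step functions and the exact representations (14). They do not cover scans chosen from the data, or higher-order approximate fits. The exact exponent in Theorem 1 for $s>2$ and the exact value of $\beta_m$ are not determined here.

## Appendix A

We prove the two facts about digit scans (DS) used in Section 4. Throughout, $s>1$, $r=\lceil s\rceil-1$ and $S=\lceil s\rceil+1$.

A *term of order $J$* is a function of the following kind. For some $j,\lambda\ge0$ with $j+\lambda=J$, it depends only on $\xi_1,\dots,\xi_j$ and on at most $r$ further digits, whose positions do not exceed $j+S\lambda$.

**DS 1.** Every $f\in\mathcal F_s$ is a sum of terms, and the uniform norms of the terms of order $J$ add up to at most $C2^{-Js}$.

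P r o o f. Let $P_j(x)$ be the Taylor polynomial of $f$ of degree $r$ at $x^{[j]}$, evaluated at $x$. Put $f_0=P_0$ and $f_j=P_j-P_{j-1}$. Then $f=\sum_jf_j$ and $|f_j|\le C2^{-js}$. On each dyadic cube of side $2^{-j}$, the function $f_j$ is a polynomial of degree at most $r$ in

$$2^j\big(x-x^{[j]}\big)=\sum_{k\ge1}2^{-k}\xi_{j+k}.$$

Its coefficients are $O(2^{-js})$, by equivalence of norms on polynomials.

Multiply out each monomial. Every resulting product involves $\xi_1,\dots,\xi_j$ and at most $r$ digits $\xi_{j+k}$. Assign to it the least $\lambda\ge0$ for which all these $k$ are at most $S\lambda$. The products with given $j,\lambda$ have total norm at most

$$C2^{-js-S\lambda}\le C2^{-(j+\lambda)s}\,2^{-\lambda}.$$

It remains to sum over $j+\lambda=J$. □

**DS 2.** There are constants $m_0,C_1$ and families $\mathcal S_1,\mathcal S_2,\dots$ of $m_0$ digit scans each, with the following property. For every $I\ge0$, each term of order $J$ satisfies one of two conditions:

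(i) it depends only on digits at positions at most $(1+C_12^{-I})J+C_1$;

(ii) for some $1\le i\le I$ with $2^i\le2SJ$, it depends only on the first $\lfloor(1-2^{-i})J\rfloor$ digits read by a scan from $\mathcal S_i$.

P r o o f. For given $i$, divide the positive integers into *blocks*. The first block is $\{1\}$, and each range $(2^k,2^{k+1}]$ is cut into blocks of length $\max(1,2^{k-i})$. The block containing position $l$ has length between $l2^{-i-1}$ and $\max(1,l2^{-i})$.

Let $R=48(r+1)S^2$. Group consecutive blocks into runs of $R$ blocks, in any of the $R$ possible alignments. Leave an initial incomplete run unchanged. Choose a subset of $\{1,\dots,R\}$ with at most $r$ elements, and move the corresponding blocks to the front of every complete run. These permutations form $\mathcal S_i$. Counted with repetitions, their number $m_0$ does not depend on $i$.

Consider a term with parameters $j,\lambda$. If $J<2$, condition (i) holds. Otherwise put $j'=\max(j,\lceil J/2\rceil)$ and $\lambda'=J-j'$, so that $\lambda\le3\lambda'$. If

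$$\lambda'<2(r+1)\max\big(1,SJ2^{-I}\big),$$

then (i) holds, since no position exceeds $J+S\lambda$.

In the remaining case, let $i$ be the least integer with $2(r+1)SJ2^{-i}\le\lambda'$. Then $1\le i\le I$ and

$$J2^{-i}>\frac{\lambda'}{4(r+1)S}\ge\frac1{2S}.$$

Blocks meeting $[1,SJ]$ have length at most $\lambda'/\big(2(r+1)\big)$. Blocks beyond position $J/2$ have length at least $\lambda'/\big(16(r+1)S\big)$.

The extra positions of the term do not exceed $\min(SJ,\ j'+3S\lambda')$. Those beyond the block containing $j'$ therefore lie in the next $R$ blocks. Choose the alignment in which these $R$ blocks form a run, and move the required blocks to its front. This scan reads every digit of the term within

$$j'+\lambda'/2=J-\lambda'/2\le(1-2^{-i})J$$

steps, which is (ii). □

## Appendix B

P r o o f o f i n e q u a l i t y (6). We use $m+1$ scales. If the approximation is too accurate, then at each successive scale a large intersection of cells must involve one more partition. Since there are only $m$ partitions, this gives a contradiction.

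*Scales.* Put $M=1024\,T^2m^3N$ and $\gamma=M^{-s_m/d}$. For $i=0,\dots,m$ let

$$\kappa_i=M^{\theta^{m-i}},$$

and let $\rho_i$ be the least power of two which is at least $(\kappa_i/M)^{1/d}$. Then $1<\kappa_0<\dots<\kappa_m$ and $\rho_0\le\dots\le\rho_m=1$. Define $b_0=\kappa_0/(2M)$ and $b_{i+1}=b_i/\kappa_i$. The identity $\sum_{l=0}^{i-1}\theta^{m-l}=(s-1)(\theta^{m-i}-\theta^m)$ gives $2b_i(\kappa_i/M)^{s-1}=M^{-s_m}$. Hence

$$\rho_i^{\,s-1}(b_i/2)^{1/d}\ge\gamma/4,\qquad \kappa_i\ge2^{-d}M\rho_i^{\,d}. \tag{16}$$

Dyadic cubes of side $\rho_i$ will be called cubes of level $i$.

*Residuals.* Let $\delta$ be the left side of (6), and put $\delta'=\sqrt{8(m+1)T}\,\delta$. It suffices to show that $\delta'>\gamma/16$. Suppose, to the contrary, that

$$\delta'\le\gamma/16. \tag{17}$$

Fix a level $i$ and a type $\tau$, and let the signs $\zeta=(\zeta_Q)$ in (5) be independent and symmetric. Project each summand of $\rho_i^sF$ orthogonally onto $V+W_{\rho_i}$, and fix a decomposition of the projection. Fixing also pointwise versions of a basis of $W_{\rho_i}$, we obtain at every point

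$$\rho_i^sF=\sum_{q=1}^m h_q+w+e_{i,\tau}. \tag{18}$$

Here $h_q$ is constant on the cells of the $q$th partition and $w\in W_{\rho_i}$. All the functions in (18) depend linearly on $\zeta$, and $\|e_{i,\tau}\|\le\delta$ for every $\zeta$. By Markov's inequality, the set

$$G=\Big\{x:\ \sum_{i,\tau}E_\zeta\,e_{i,\tau}(x)^2\le\delta'^2\Big\}$$

has measure at least $7/8$.

*Atoms.* An *atom of rank $k$* is an intersection of $k$ cells from $k$ distinct, specified partitions. The atom of rank $0$ is $I_d$. For each cube $Q$ of level $i$, choose an atom $A_Q$ maximizing

$$\kappa_i^{\operatorname{rank}A}\,\mu(G\cap Q\cap A).$$

Let $k_Q$ be its rank, and put $B_Q=G\cap Q\cap A_Q$. Call the partitions not used in $A_Q$ *free*. By maximality, every atom $A'$ of rank $l$ formed from free partitions satisfies

$$\mu(B_Q\cap A')\le\kappa_i^{-l}\mu(B_Q). \tag{19}$$

Call $Q$ *readable* if $\mu(B_Q)>b_i$.

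**Lemma 3.** *Under (17), at each level the fraction of readable cubes is at most $1/(4m)$.*

P r o o f. Fix the level and omit the index $i$.

Let $Q$ be readable. In each coordinate, cut off a lower and an upper tail of $B_Q$, each of measure $\mu(B_Q)/(4d)$. The box between the cuts contains at least half of $B_Q$, so one of its sides has length at least $(b/2)^{1/d}$. Let $p$ be the corresponding coordinate, and let $B^-,B^+$ be its two tails. Assign to $Q$ the type given by $p$ and by the residue class of $Q$. For test functions of this type and all $x^\pm\in B^\pm$, (16) gives

$$\rho^sF(x^+)-\rho^sF(x^-)=\alpha\,\zeta_Q,\qquad \alpha=\alpha(x^+,x^-)\ge\gamma/4. \tag{20}$$

Mark each cell of each partition independently with probability $\omega=\min(1,64dm/\kappa)$. By (16), the expected number of marked cells is at most

$$\omega mN\le\rho^{-d}/(16Tm). \tag{21}$$

Say that $Q$ is *read* if each of $B^+$ and $B^-$ contains a point all of whose cells in the free partitions are marked. We claim that this has probability at least $3/4$.

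The claim is clear if $\omega=1$, so assume $\omega<1$. Let $\nu$ be the normalized Lebesgue measure on $B^+$, and let $k=m-k_Q$. Let $X$ be the $\nu$-measure of the points whose $k$ free cells are all marked. Then $EX=\omega^k$. By (19), two independent points drawn from $\nu$ share their cells in $l$ prescribed free partitions with probability at most $4d\kappa^{-l}$. If they share exactly $l$ free cells, all their free cells are marked with probability $\omega^{2k-l}$. Therefore

$$\frac{EX^2}{(EX)^2}\le1+4d\sum_{l\ge1}\binom kl(\omega\kappa)^{-l}\le1+4d\big(e^{1/(64d)}-1\big)\le\frac98 .$$

Chebyshev's inequality gives $P(X=0)\le1/8$. The same holds for $B^-$, and the claim follows.

Now fix the marks and a type $\tau$. The values of the $h_q$ on marked cells and the coordinates of $w$ are linear forms in $\zeta$. Let $\mathcal L$ be their span in the Hilbert space of square integrable functions of $\zeta$. Its dimension is at most the number of marked cells plus $\dim W_\rho$.

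Suppose that a cube $Q$ of type $\tau$ is read, with points $x^\pm$. Subtract (18) at $x^-$ from (18) at $x^+$. The partitions used in $A_Q$ cancel, because both points lie in $A_Q$. The free partitions and $w$ contribute an element of $\mathcal L$. The difference of the residuals has norm at most $2\delta'$, because $x^\pm\in G$. By (17) and (20), the distance from $\zeta_Q$ to $\mathcal L$ is at most $1/2$.

Thus the projection of $\zeta_Q$ onto $\mathcal L$ has squared norm at least $3/4$. The $\zeta_Q$ are orthonormal, so the squared norms of their projections add up to at most $\dim\mathcal L$. Hence at most $\frac43\dim\mathcal L$ cubes of type $\tau$ are read.

Sum over the types and average over the marks. Using (21) and the bound on $\dim W_\rho$, we get

$$\tfrac34\,\#\{\text{readable cubes}\}\le\tfrac43\,T\cdot\frac{2\rho^{-d}}{16Tm}=\frac{\rho^{-d}}{6m}.$$

There are $\rho^{-d}$ cubes in all, so the lemma follows. □

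*Conclusion.* Call a cube $Q$ of level $i$ *heavy* if

$$\kappa_i^{k_Q}\mu(B_Q)>\kappa_i^{\,i}\,b_i .$$

Since $\mu(G)\ge7/8$, at least three quarters of the cubes of level $0$ satisfy $\mu(G\cap Q)>\rho_0^d/2\ge b_0$. The atom of rank $0$ shows that these cubes are heavy.

Let $Q$ be a cube of level $i$ which is heavy but not readable. Then $\mu(B_Q)\le b_i$, and so

$$k_Q\ge i+1. \tag{22}$$

If $i<m$, it follows that

$$\mu(B_Q)>b_i\,\kappa_i^{\,i-k_Q}=b_{i+1}\,\kappa_i^{\,i+1-k_Q}\ge b_{i+1}\,\kappa_{i+1}^{\,i+1-k_Q}.$$

The same atom $A_Q$ therefore shows that the cube of level $i+1$ containing $Q$ is heavy.

By Lemma 3, the total volume of the heavy cubes decreases by at most $1/(4m)$ from one level to the next. At level $m$ it is at least $1/2$, so the single cube of that level is heavy. By Lemma 3, this cube is not readable. Then (22) gives an atom of rank at least $m+1$, which is impossible.

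Thus (17) is false, and

$$\delta>\frac{(1024\,T^2m^3N)^{-s_m/d}}{16\sqrt{8(m+1)T}}\ge c\,m^{-a}N^{-s_m/d}.$$

This proves (6). □
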